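\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\gh}{\widehat{g}_n}

\begin{document}
\title{A Short Proof of the Impossibility Theorem for\\
Budget-Constrained Welfare Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{sun} shows that when the cost of a policy has to be estimated, no
statistical rule is both uniformly asymptotically welfare-efficient and
uniformly asymptotically feasible over a rich class of distributions. This note
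derives the theorem, under its original assumptions, from one inequality and
the definition of contiguity. Used at a fixed sample size, the same inequality
replaces the local asymptotic theory through which the theorem was obtained
from primitive conditions. It also gives a sharp finite-sample version of the
impossibility.
\end{abstract}

\section{Introduction}

A policymaker who uses an experiment to decide who qualifies for a program
would like two guarantees. The chosen policy should stay within budget, and it
should deliver nearly as much welfare as the best policy that does.
\citet[Theorem~2.1]{sun} proves that when costs are estimated, these guarantees
cannot both hold uniformly. The obstacle is a population in which every good
affordable policy exhausts the budget, so that a slight rise in costs makes all
of them unaffordable.

The original argument has two parts. The first proves the theorem from a
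contiguity assumption, by tracking the probability that the rule spends the
budget exactly. The second, Lemma~B.1 of that paper, obtains the assumption
from primitive conditions. It uses the local asymptotic normality expansion of
the likelihood ratio, Le~Cam's first lemma, and a second-order expansion of the
budget function.

This note bases both parts on one observation, which holds sample by sample:
\emph{a choice that succeeds in the original population overspends in the
costlier one.}

First, I use this observation to prove the theorem as stated in a few lines.
The hypothesis on the rule says that its probability of failure vanishes.
Contiguity applies to that statement directly, so the intermediate limits and
the conditioning step can be dropped. Sun's proof of this part is already
elementary, and the mechanism here is the same. What is gained is brevity, and
an inequality that is valid at every sample size.

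Second, I use that inequality to remove the local asymptotics, which is a
change of method. Uniform feasibility takes the worst case over distributions
\emph{before} the sample size grows. One may therefore hold the sample size
fixed and let the rise in costs shrink to zero. No $1/\sqrt n$ rate has to be
chosen, and continuity takes the place of all three asymptotic tools above.
This route needs a weaker assumption and has a stronger conclusion. For
instance, a rule whose worst-case probability of overspending is 5\% must incur
a fixed welfare loss in the original population with probability at least 90\%,
whatever the size of the experiment.

Section~\ref{sec:lit} credits earlier work. Section~\ref{sec:theory} states the
theorem and the inequality behind it, Section~\ref{sec:fixed} gives the
fixed-sample argument, and Section~\ref{sec:conclusion} concludes. The Appendix
contains complete proofs, none of which invokes a result of the papers cited.

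\subsection{Literature review}\label{sec:lit}

The framework extends the Empirical Welfare Maximization approach of
\citet{kt}. The model, definitions, assumptions and theorem in
Section~\ref{sec:theory} are those of \citet{sun}, as is the idea of perturbing
a binding constraint along a contiguous sequence. \citet{opocher} and
\citet{kimjang} discuss the theorem. I know of no earlier proof other than
Sun's, and take it as the benchmark. In Neyman--Pearson classification,
\citet{rt} give a related example in which any tightening of the constraint
costs a fixed amount of the objective.

The device of fixing the sample size and approximating in total variation comes
from the literature on impossible testing problems, which goes back to
\citet{bs}. \citet{romano} shows that the power of a test cannot exceed its
size at a total variation limit of null distributions; see also
\citet[Lemma~3.1]{kamat} and \citet{bm}. Theorem~\ref{thm:fixed} applies this
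principle to policy choice. That contiguous product measures have nearby
factors is also known, in a sharper Hellinger form, from \citet{ovz}. I prove
the weak form needed here directly.

\section{Theoretical results}\label{sec:theory}

\subsection{Motivation and setup}

An individual has characteristics $X$, gains $\tau$ from the program, and costs
$C$ to serve. The population distribution $P$ belongs to a class $\mathcal P$.
A policy $g\in\mathcal G$ maps characteristics to $\{0,1\}$, and has welfare
and budget
\[
W(g;P)=\E_P[\tau\cdot g(X)],\qquad B(g;P)=\E_P[C\cdot g(X)].
\]
Given a known limit $k$, the policy is \emph{feasible} under $P$ if
$B(g;P)\le k$. As in \citet{sun}, a feasible policy $g_P^*$ of maximal welfare
is taken to exist.

The data are $n$ i.i.d.\ observations, whose joint law under $P$ is written
$P^n$. They need not reveal $\tau$ or $C$. A \emph{statistical rule} maps the
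data to a policy $\gh\in\mathcal G$, in such a way that $W(\gh;P)$ and
$B(\gh;P)$ are measurable for every $P\in\mathcal P$.

\subsection{Desirable properties for statistical rules}

\begin{defn}
A rule is \emph{pointwise asymptotically welfare-efficient} under $P$ if
\[
P^n\{W(g_P^*;P)-W(\gh;P)>\epsilon\}\to0\quad\text{for every }\epsilon>0,
\]
and \emph{pointwise asymptotically feasible} under $P$ if
$P^n\{B(\gh;P)>k\}\to0$. Each property holds \emph{uniformly} if the supremum
of the corresponding probability over $P\in\mathcal P$ tends to zero.
\end{defn}

Uniform asymptotic feasibility thus means that $\alpha_n\to0$, where
\[
\alpha_n=\sup_{P\in\mathcal P}P^n\{B(\gh;P)>k\}
\]
is the worst-case probability of overspending.

\subsection{The impossibility result}

Fix $P_0\in\mathcal P$ and let
$\mathcal G_0=\{g\in\mathcal G:B(g;P_0)=k\}$. The assumptions and the theorem
are numbered as in \citet{sun}.

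\begin{assumption}\label{as:contig}
\emph{Contiguity.} The set $\mathcal G_0$ is non-empty, and $\mathcal P$
contains a sequence $\{P_{h_n}\}$ with two properties.
\begin{enumerate}
\item[(i)] For any events $A_n$, if $P_0^n(A_n)\to0$ then
$P_{h_n}^n(A_n)\to0$.
\item[(ii)] Each $g\in\mathcal G_0$ has a constant $c>0$ with
$\sqrt n\,(B(g;P_{h_n})-k)>c$ for all $n$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:bind}
\emph{Binding constraint.} $B(g_{P_0}^*;P_0)=k$.
\end{assumption}

\begin{assumption}\label{as:sep}
\emph{Separation.} For some $\epsilon>0$, every policy $g$ that is feasible
under $P_0$ and has $B(g;P_0)\ne B(g_{P_0}^*;P_0)$ satisfies
$W(g_{P_0}^*;P_0)-W(g;P_0)>\epsilon$.
\end{assumption}

\begin{thm}[Sun]\label{thm:main}
Let Assumptions \ref{as:contig}--\ref{as:sep} hold. Any rule that is pointwise
asymptotically welfare-efficient and pointwise asymptotically feasible under
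$P_0$ has $\alpha_n\to1$, and so is not uniformly asymptotically feasible.
Consequently, uniform asymptotic welfare efficiency and uniform asymptotic
feasibility over $\mathcal P$ are incompatible.
\end{thm}

To see why, take $\epsilon$ from Assumption~\ref{as:sep} and let
\[
F_n=\{B(\gh;P_0)>k\}\cup\{W(g_{P_0}^*;P_0)-W(\gh;P_0)>\epsilon\}
\]
be the set of samples on which the rule \emph{fails} by the standards of $P_0$.
Let
\[
\mathcal Q=\{Q\in\mathcal P:B(g;Q)>k\text{ for all }g\in\mathcal G_0\}
\]
be the set of costlier populations. Outside $F_n$ the rule overspends in each
of them, which gives
\begin{equation}\label{eq:key}
\alpha_n\ \ge\ 1-Q^n(F_n)\qquad\text{for every $n$ and every }Q\in\mathcal Q.
\end{equation}
The theorem follows by taking $Q=P_{h_n}$. Appendix~\ref{app:proofs} writes
this out.

\section{Impossibility without local asymptotics}\label{sec:fixed}

Nothing in \eqref{eq:key} ties the choice of $Q$ to $n$. It is enough that some
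costlier populations lie close to $P_0$. Write
$d(Q,P)=\sup_S|Q^1(S)-P^1(S)|$ for the total variation distance between the
laws of a single observation.

\begin{assumption}\label{as:approx}
\emph{Approximation.} $\inf_{Q\in\mathcal Q}d(Q,P_0)=0$.
\end{assumption}

\begin{thm}\label{thm:fixed}
Under Assumptions \ref{as:bind}, \ref{as:sep} and \ref{as:approx}, every rule
satisfies, at every sample size $n$,
\begin{equation}\label{eq:fixed}
\alpha_n+P_0^n(F_n)\ge1.
\end{equation}
In particular,
$P_0^n\{W(g_{P_0}^*;P_0)-W(\gh;P_0)>\epsilon\}\ge1-2\alpha_n$, and the
conclusions of Theorem~\ref{thm:main} hold.
\end{thm}

The next lemma shows that Theorem~\ref{thm:fixed} applies under either the
high-level or the primitive conditions of \citet{sun}.

\begin{lem}\label{lem:approx}
Assumption~\ref{as:approx} follows from either (a) the primitive Assumptions
\ref{as:dqm} and \ref{as:deriv}, or (b) Assumption~\ref{as:contig}.
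\end{lem}

Part (a) leads from the primitive conditions to the impossibility without
establishing contiguity. Part (b) shows that the finite-sample bound requires
nothing beyond the assumptions of Theorem~\ref{thm:main}. Neither part is used
in the proof of Theorem~\ref{thm:main}.

\begin{example}
\textbf{Equality in \eqref{eq:fixed}.} Let the two available policies be to
treat everyone and to treat no one. Let $\tau=1$ and $k=1/2$, and suppose
$C\sim\text{Bernoulli}(\pi)$ is observed, with $\pi\in(0,1)$ unknown. Take
$P_0$ to have $\pi=1/2$. The assumptions of Theorem~\ref{thm:fixed} hold with
$\epsilon=1/2$ and $\mathcal Q=\{\pi>1/2\}$. Consider the rule that treats
exactly when $\sum_iC_i\le s$. The probability of this event is continuous and
non-increasing in $\pi$, so $\alpha_n=P_0^n\{\sum_iC_i\le s\}$. Since
$F_n=\{\sum_iC_i>s\}$, equality holds for every $n$ and every cutoff $s$.
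\end{example}

\section{Conclusion}\label{sec:conclusion}

Sun's impossibility theorem reduces to inequality \eqref{eq:key}. Letting the
sample size grow along a contiguous sequence gives the theorem as originally
stated. Letting the perturbation vanish at a fixed sample size gives a sharp
finite-sample bound, and reaches it from primitive conditions by continuity
alone.

\appendix

\section{Proofs of theorems}\label{app:proofs}

\begin{proof}[Proof of inequality \eqref{eq:key}]
Outside $F_n$, the policy $\gh$ is feasible and loses at most $\epsilon$ under
$P_0$, so Assumptions \ref{as:sep} and \ref{as:bind} give
$B(\gh;P_0)=B(g_{P_0}^*;P_0)=k$. Hence $F_n^c\subseteq\{B(\gh;Q)>k\}$ for every
$Q\in\mathcal Q$. Take probabilities under $Q^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two pointwise properties give $P_0^n(F_n)\to0$, so $P_{h_n}^n(F_n)\to0$ by
Assumption~\ref{as:contig}(i). Since $P_{h_n}\in\mathcal Q$ by
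Assumption~\ref{as:contig}(ii), inequality \eqref{eq:key} gives $\alpha_n\to1$.
The last claim follows because the uniform properties imply the pointwise ones
at $P_0\in\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Fubini's theorem, changing the law of one of $n$ independent observations
from $P_0^1$ to $Q^1$ changes the probability of any event $A$ by at most
$d(Q,P_0)$. Changing them one at a time gives
\begin{equation}\label{eq:product}
|Q^n(A)-P_0^n(A)|\le n\,d(Q,P_0).
\end{equation}
By \eqref{eq:key}, therefore, $\alpha_n+P_0^n(F_n)\ge1-n\,d(Q,P_0)$ for every
$Q\in\mathcal Q$. Keep $n$ fixed and let $d(Q,P_0)\to0$ to obtain
\eqref{eq:fixed}.

The first of the two events defining $F_n$ has $P_0^n$-probability at most
$\alpha_n$, so the second has probability at least $1-2\alpha_n$. Finally, a
rule with both pointwise properties under $P_0$ has $P_0^n(F_n)\to0$, and hence
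$\alpha_n\to1$.
\end{proof}

\section{Primitive assumptions and auxiliary lemma}\label{app:primitive}

For the primitive conditions, let $\mathcal P$ contain a family $\{P_\theta\}$
passing through $P_0$ at $\theta=0$, where $\theta$ ranges over an open ball
about the origin of $\mathbb R^q$. Let $p_\theta$ be the density of one
observation with respect to a measure $\mu$, and let $\|\cdot\|_2$ be the norm
of $L^2(\mu)$.\footnote{One may instead let $p_\theta$ be the density of a
fuller record from which the observation is generated by a fixed experimental
design. Passing from the record to the observation cannot increase total
variation distance.} Write $e_1,\dots,e_q$ for the coordinate vectors.

\begin{assumption}\label{as:dqm}
\emph{Differentiability in quadratic mean.} For some score $\dot\ell_0$ that is
square-integrable under $P_0$,
\[
\bigl\|\sqrt{p_\theta}-\sqrt{p_0}-\tfrac12\theta'\dot\ell_0\sqrt{p_0}\bigr\|_2
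=o(\|\theta\|)\quad\text{as }\theta\to0.
\]
\end{assumption}

\begin{assumption}\label{as:deriv}
\emph{Rising costs.} For each $g\in\mathcal G_0$, the function
$\theta\mapsto B(g;P_\theta)$ has positive partial derivatives on the ball.
\end{assumption}

\citet{sun} also imposes second derivatives and bounds that are uniform in $g$.
Neither is needed here.

\begin{proof}[Proof of Lemma \ref{lem:approx}]
(a) By Assumption~\ref{as:deriv}, $P_{te_1}\in\mathcal Q$ for all small $t>0$.
By the Cauchy--Schwarz inequality and Assumption~\ref{as:dqm},
\begin{equation}\label{eq:tv}
d(P_\theta,P_0)\le\tfrac12\int|p_\theta-p_0|\,d\mu
\le\|\sqrt{p_\theta}-\sqrt{p_0}\|_2\to0\quad\text{as }\theta\to0.
\end{equation}

(b) Let $S_m$ be any sequence of events for one observation, and let $f_m$ be
the fraction of $m$ observations that fall in $S_m$. Under $P_0^m$, the
difference $f_m-P_0^1(S_m)$ has mean zero and variance at most $1/(4m)$, so it
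tends to zero in probability. By contiguity it does so under $P_{h_m}^m$ as
well. It is bounded, so its mean under $P_{h_m}^m$, namely
$P_{h_m}^1(S_m)-P_0^1(S_m)$, tends to zero. As the events $S_m$ were arbitrary,
$d(P_{h_m},P_0)\to0$. Each $P_{h_m}$ lies in $\mathcal Q$.
\end{proof}

\paragraph{The sign of the derivatives.}
Positivity is stated in Section~2.3 of \citet{sun}, while Assumption~B.2 there
asks only that the derivatives be bounded away from zero. The fixed-sample
argument covers this reading too. Keep Assumptions \ref{as:bind}, \ref{as:sep}
and \ref{as:dqm}, and suppose only that for each $g\in\mathcal G_0$ some
partial derivative of $B(g;P_\theta)$ at $0$ is non-zero. Then for each such
$g$, one of the $2q$ vectors $v=\pm e_j$ has $B(g;P_{v/m})>k$ for all large
$m$. Thus at every sample of size $n$,
\[
\mathbf 1_{F_n^c}\le\liminf_{m\to\infty}\sum_v\mathbf 1\{B(\gh;P_{v/m})>k\}.
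\]
Integrating under $P_0^n$ and using Fatou's lemma, \eqref{eq:product} and
\eqref{eq:tv} gives
\[
1-P_0^n(F_n)\le\liminf_{m\to\infty}\sum_v
\bigl(\alpha_n+n\,d(P_{v/m},P_0)\bigr)=2q\,\alpha_n.
\]
Again $P_0^n(F_n)$ and $\alpha_n$ cannot both tend to zero.

\end{document}
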